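# A Short Proof of the Regret Bound for the Social Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking system that serves many kinds of users has to learn a compromise from clicks that each express one person's interests. Raman and Joachims introduced the Social Perceptron for Rankings for this task, and their main theorem bounds its social regret. We give a short, self-contained proof of that theorem. A telescoping sum takes the place of submodular maximization over a matroid, and one scalar inequality takes the place of the analysis of how much each user harms the others. The argument also removes the theorem's lower bound on the feedback parameters $\delta_i$ and improves the constant in its $T^{-1/2}$ term.

**Keywords:** Coactive Learning, Social Regret, Perceptron, Submodularity.

## 1 Introduction

People who type the same query often want different results. A search engine that cannot tell them apart should choose the ranking with the highest average utility, even though no single user asks for that ranking. Raman and Joachims [1] formalized this problem and proposed the Social Perceptron for Rankings (SoPer-R). It builds a ranking greedily, turns clicks into swaps of adjacent documents, and makes a perceptron update. Their main result [1, Theorem 1] bounds its regret against the socially optimal ranking.

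Their proof has three technical ingredients. The first compares the greedy ranking with every other ranking, through a reduction to submodular maximization over a partition matroid. The second bounds the damage that one user's swaps do to the other users, through a scaling lemma and a smoothness constant $\Gamma_F$. A hypothesis on the feedback then pays for this damage. The third is an induction on the length of the weight vector, taken from [2].

In this paper we show that the first two ingredients can be avoided, and we give the induction in one line. The greedy ranking only has to be compared with rankings obtained from it by adjacent swaps, and the gains from such swaps telescope. The resulting estimate is strong enough that the damage to other users need not be measured. All we use about the other users' feedback is that its feature vectors are non-negative.

## 2 Related Work

The model, the algorithm and the theorem are due to [1], as is the weighting of user types in the last step of our proof. We know of no other proof of the theorem. Bounding progress by the length of the weight vector is the classical perceptron argument [3]. Shivaswamy and Joachims [4] adapted it to coactive learning, including a version in expectation. Clipping, and an induction that tolerates approximate maximization, come from [2].

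Two further ideas have precedents in coactive learning. Goetschalckx et al. [5] observed that local optimality suffices when users make local changes. They assume a locally optimal solver, whereas we bound how far a greedy ranking can be from locally optimal. Raman et al. [6] study randomly paired feedback through the expected inner product of the weights with the update, which is also the quantity in our Lemma 1. The random pairing goes back to FairPairs [7].

Charging an element's marginal value to a greedy step at which it was available is the standard device of Fisher, Nemhauser and Wolsey [8]. Kleinberg et al. [9] give a direct proof, without matroids, that greedy selection achieves half the optimum for ordered-submodular functions. We use the charging idea, but no approximation guarantee.

## 3 Learning Problem and Model

Consider the query "python", with a page on the language ranked first and a page on the snake second. A zoologist clicks on the second page and thereby proposes a swap. The swap helps zoologists and hurts programmers, so informative feedback can lower the social utility. We now recall the model of [1], which is designed for this situation.

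### 3.1 Learning Problem

There are $N$ user types, with probabilities $p_i>0$ and personal utilities $U_i$. The social utility is $U=\sum_i p_iU_i$. In round $t$ the system sees a context $\mathbf x_t$ and presents a ranking $\mathbf y_t$. The user's type is drawn from $(p_i)$, independently of $\mathbf x_t$ and the past. The user's clicks, which may be random, are converted into a feedback ranking $\bar{\mathbf y}_t$.

Let $\mathbf y_t^*$ maximize $U(\mathbf x_t,\cdot)$, and let $\mathbf y_t^{*,i}$ maximize $U_i(\mathbf x_t,\cdot)$. The regret is

$$REG_T=\frac1T\sum_{t=0}^{T-1}\big(U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t)\big). \tag{1}$$

We write $\mathbf E_{t,i}$ for the expectation given the past, the context $\mathbf x_t$, and a user of type $i$ in round $t$.

**Definition 1 ([1]).** *Let $\alpha_i\in(0,1]$ and $\delta_i\ge0$. The feedback is* expected $\alpha_i,\delta_i$-informative *with slacks $\bar\xi_{t,i}\in\mathbf R$ if, for all $t$ and $i$,*

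$$\mathbf E_{t,i}[U_i(\mathbf x_t,\bar{\mathbf y}_t)]\ge(1+\delta_i)U_i(\mathbf x_t,\mathbf y_t)+\alpha_i\big(U_i(\mathbf x_t,\mathbf y_t^{*,i})-U_i(\mathbf x_t,\mathbf y_t)\big)-\bar\xi_{t,i}. \tag{2}$$

As in [1], the slacks may have either sign. We have made their dependence on the type explicit, and we also permit $\delta_i=0$.

### 3.2 Submodular Utility Model

Inequalities between vectors are coordinatewise, and all norms are Euclidean. Each document $d$ has a feature vector $\phi(\mathbf x,d)\in\mathbf R^m_{\ge0}$. Given discounts $\gamma_1\ge\dots\ge\gamma_n\ge0$, a ranking $\mathbf y=(d_1,\dots,d_n)$ has features

$$\phi^j(\mathbf x,\mathbf y)=F\big(\gamma_1\phi^j(\mathbf x,d_1),\dots,\gamma_n\phi^j(\mathbf x,d_n)\big),\qquad j=1,\dots,m, \tag{3}$$

and $\|\phi(\mathbf x,\mathbf y)\|\le R$ for all $\mathbf x$ and $\mathbf y$. The utilities are $U_i=\mathbf v_i^\top\phi$ with $\mathbf v_i\ge0$. Hence $U=\mathbf w_*^\top\phi$, where $\mathbf w_*=\sum_ip_i\mathbf v_i$.

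The aggregation function $F:\mathbf R^n_{\ge0}\to\mathbf R_{\ge0}$ is symmetric, non-decreasing and submodular [1, Section 3.2]. We use submodularity only in the form of diminishing returns:

$$F(z',u)-F(z',0)\le F(z,u)-F(z,0)\qquad\text{for } z\le z' \text{ in }\mathbf R^{n-1}_{\ge0}\text{ and }u\ge0. \tag{4}$$

This is the submodular inequality for the points $(z,u)$ and $(z',0)$. It holds for the maximum and for every non-decreasing concave function of the sum, which are the aggregations proposed in [1]. We do not need $F$ to be concave.

For weights $\mathbf w\ge0$, call $\mathbf w^\top\phi(\mathbf x,\mathbf y)$ the *score* of $\mathbf y$. For a partial ranking, the missing arguments in (3) are zero. The *greedy ranking* fills positions $1,\dots,n$ in order, each time appending an unused document that maximizes the score. Ties may be broken arbitrarily.

## 4 Social Perceptron for Rankings

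In this section we recall the algorithm, bound how much its feedback can raise the score, and then bound its regret.

**Algorithm 1 (SoPer-R [1]).** Set $\mathbf w_0=\mathbf 0$. For $t=0,\dots,T-1$:

1. Present the greedy ranking $\mathbf y_t$ for $\mathbf w_t$ and $\mathbf x_t$, and observe the clicks.
2. Toss a fair coin to choose between the pairings of positions $\{1,2\},\{3,4\},\dots$ and $\{2,3\},\{4,5\},\dots$
3. Form $\bar{\mathbf y}_t$ by swapping each pair in which only the lower document was clicked.
4. Let $\Delta_t=\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t)$, and set $\mathbf w_{t+1}=\max(\mathbf w_t+\Delta_t,\mathbf 0)$ coordinatewise.

**Lemma 1.** *Let $\mathbf y$ be the greedy ranking for $\mathbf w\ge0$ and $\mathbf x$. For any set of clicks, with the expectation taken over the coin,*

$$\mathbf E\big[\mathbf w^\top(\phi(\mathbf x,\bar{\mathbf y})-\phi(\mathbf x,\mathbf y))\big]\le\tfrac14R\|\mathbf w\|. \tag{5}$$

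*Proof.* Let $\mathbf y=(d_1,\dots,d_n)$. We may assume $n\ge2$, since otherwise nothing is swapped. Define

$$f(z_1,\dots,z_n)=\sum_j\mathbf w^jF\big(z_1\phi^j(\mathbf x,d_1),\dots,z_n\phi^j(\mathbf x,d_n)\big),$$

where omitted trailing arguments are zero. By the symmetry of $F$, this is the score when each $d_k$ receives discount $z_k$. The function $f$ is non-decreasing and inherits (4) in every coordinate.

Let $g_k=f(\gamma_1,\dots,\gamma_k)-f(\gamma_1,\dots,\gamma_{k-1})\ge0$ be the gain of greedy step $k$. If $z_l\ge\gamma_l$ for all $l<k$, then

$$f(z_1,\dots,z_k)-f(z_1,\dots,z_{k-1})\le\begin{cases}g_k&\text{if }z_k=\gamma_k,\\ g_{k-1}&\text{if }k\ge2\text{ and }z_k=\gamma_{k-1}.\end{cases} \tag{6}$$

In the first case, apply (4) to lower the first $k-1$ arguments to $(\gamma_1,\dots,\gamma_{k-1})$. In the second, lower them to $(\gamma_1,\dots,\gamma_{k-2},0)$. The difference then becomes the gain that $d_k$ offered at step $k-1$, which is at most $g_{k-1}$ by the greedy rule. Since $\gamma_k\le\gamma_{k-1}$, the second case with $z_l=\gamma_l$ for $l<k$ also shows that $g_k\le g_{k-1}$.

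Given $\bar{\mathbf y}$, put $z_k=\gamma_{k-1}$ if $d_k$ moved up, and $z_k=\gamma_k$ otherwise. This ignores the demotions, so the score of $\bar{\mathbf y}$ is at most $f(z)$. Summing (6) over $k$ gives

$$\mathbf w^\top(\phi(\mathbf x,\bar{\mathbf y})-\phi(\mathbf x,\mathbf y))\le\sum_{k:\ d_k\text{ moved up}}(g_{k-1}-g_k). \tag{7}$$

Let $G_1$ and $G_2$ be the left side of (7) under the first and second pairing. The first pairing moves up only documents with even $k$, and the second only those with odd $k\ge3$. The differences $g_{k-1}-g_k$ are non-negative and telescope, so $G_1+G_2\le g_1$ and $G_2\le g_2$. Therefore

$$2(G_1+G_2)\le G_1+g_1+g_2\le G_1+\mathbf w^\top\phi(\mathbf x,\mathbf y)\le R\|\mathbf w\|.$$

The last inequality holds because its left side is the score of the feedback ranking under the first pairing. The expectation in (5) is $(G_1+G_2)/2$. ∎

We can now state the regret bound.

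**Theorem 1.** *Suppose the feedback is expected $\alpha_i,\delta_i$-informative, with arbitrary $\delta_i\ge0$, and let $\eta=\min_ip_i\alpha_i$. Then for every $T\ge1$, SoPer-R satisfies*

$$\mathbf E[REG_T]\le\frac1{\eta T}\sum_{t=0}^{T-1}\mathbf E\Big[\sum_ip_i^2\,\bar\xi_{t,i}\Big]+\frac{R\|\mathbf w_*\|}{2\eta}+\frac{\sqrt2\,R\|\mathbf w_*\|}{\eta\sqrt T}. \tag{8}$$

This contains Theorem 1 of [1], as a comparison of the three terms shows. The first is their slack term, in which $\sum_ip_i^2\bar\xi_{t,i}$ is written $\mathbf E_i[p_i\bar\xi_t]$. The second is their $\beta R\|\mathbf w_*\|/\eta$, with $\beta=\frac12$. The third is smaller than theirs by the factor $\sqrt{4-\beta^2}$. Their hypothesis $\delta_i\ge\Gamma_F(1-p_i)/p_i$ is not required. The outer expectation is left implicit in their statement and is taken in their proof [1, Eq. (17)].

*Proof.* We first bound the length of the weight vector. As a difference of two non-negative vectors of norm at most $R$, the update satisfies $\|\Delta_t\|^2\le2R^2$. Clipping does not increase the norm. For $r_t=(\mathbf E\|\mathbf w_t\|^2)^{1/2}$, Lemma 1 and $\mathbf E\|\mathbf w_t\|\le r_t$ therefore give

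$$r_{t+1}^2\le r_t^2+\tfrac12Rr_t+2R^2\le(r_t+R/4)^2+2R^2 .$$

Since $(u+\sqrt{2t})^2+2\le(u+\sqrt{2t+2})^2$ for $u=(t+1)/4$, induction from $r_0=0$ yields

$$r_t\le R\,(t/4+\sqrt{2t}). \tag{9}$$

Next we use the weight vector to bound the feedback of each type. Define

$$\mathbf a_i=\frac1T\sum_{t=0}^{T-1}\mathbf E\big[\mathbf E_{t,i}[\phi(\mathbf x_t,\bar{\mathbf y}_t)]\big],\qquad \mathbf b=\frac1T\sum_{t=0}^{T-1}\mathbf E[\phi(\mathbf x_t,\mathbf y_t)],\qquad \mathbf c=\frac{\mathbf E[\mathbf w_T]}T .$$

These vectors are non-negative, with $\|\mathbf a_i\|\le R$ and $\|\mathbf c\|\le r_T/T$. Clipping only raises coordinates, so $\mathbf w_T\ge\sum_t\Delta_t$. Hence $\mathbf c\ge\sum_lp_l\mathbf a_l-\mathbf b\ge p_i\mathbf a_i-\mathbf b$ for every $i$. With squares and square roots taken coordinatewise, it follows that

$$p_i(\mathbf a_i-\mathbf b)\;\le\;p_i(1-p_i)\mathbf a_i+p_i\mathbf c\;\le\;\sqrt{\tfrac3{16}\textstyle\sum_lp_l\mathbf a_l^2+\mathbf c^2}\;=:\;\mathbf s. \tag{10}$$

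The second inequality is Cauchy–Schwarz in the plane. For $p\in[0,1]$ and scalars $a,c$,

$$\big(p(1-p)a+pc\big)^2\le\Big(\tfrac{16}3p(1-p)^2+p^2\Big)\Big(\tfrac3{16}pa^2+c^2\Big).$$

The first factor equals $1-\frac13(1-p)(16p^2-13p+3)$. It is at most $1$, because the quadratic has discriminant $169-192<0$. The vector $\mathbf s$ does not depend on $i$, and by (9),

$$\|\mathbf s\|^2\le\tfrac3{16}R^2+\Big(\tfrac14+\sqrt{2/T}\Big)^2R^2\le\Big(\tfrac12+\sqrt{2/T}\Big)^2R^2. \tag{11}$$

Finally we pass from feedback to regret. For all $t$ and $i$,

$$\begin{aligned}\eta\big(U_i(\mathbf x_t,\mathbf y_t^*)-U_i(\mathbf x_t,\mathbf y_t)\big)&\le p_i\alpha_i\big(U_i(\mathbf x_t,\mathbf y_t^{*,i})-U_i(\mathbf x_t,\mathbf y_t)\big)\\&\le p_i\big(\mathbf E_{t,i}[U_i(\mathbf x_t,\bar{\mathbf y}_t)]-U_i(\mathbf x_t,\mathbf y_t)+\bar\xi_{t,i}\big).\end{aligned}$$

The first line uses the optimality of $\mathbf y_t^{*,i}$ and $\eta\le p_i\alpha_i$. The second is (2), with the non-negative term $\delta_iU_i(\mathbf x_t,\mathbf y_t)$ dropped. Multiply by $p_i$, sum over $i$, average over $t$ and take expectations. By (10) and $\mathbf v_i\ge0$,

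$$\eta\,\mathbf E[REG_T]-\frac1T\sum_{t=0}^{T-1}\mathbf E\Big[\sum_ip_i^2\bar\xi_{t,i}\Big]\le\sum_ip_i^2\,\mathbf v_i^\top(\mathbf a_i-\mathbf b)\le\sum_ip_i\mathbf v_i^\top\mathbf s=\mathbf w_*^\top\mathbf s .$$

Now $\mathbf w_*^\top\mathbf s\le\|\mathbf w_*\|\|\mathbf s\|$ and (11) give (8). ∎

## 5 Discussion

The proof is complete, and nothing in this section is needed for it. We address three questions about the relation between Theorem 1 and the statement printed in [1].

### 5.1 What Happens to the Scaling Lemma?

In [1], the constant $\Gamma_F$ is defined through $\tau_F(\lambda)=\lim_{u\to0}F(\lambda u,0,\dots,0)/F(u,0,\dots,0)$. Equation (19) there relies on the inequality $F(\lambda z)\ge\tau_F(\lambda)F(z)$. Their Lemma 2 states it without proof, and with $z$ and $\lambda z$ interchanged.

The inequality holds for the three functions used in their experiments, but not for every admissible $F$. Take $F(z)=h(\sum_kz_k)$ with $h(u)=u+\sqrt u$. Then $\tau_F(\frac14)=\frac12$, while $h(\frac14)=\frac34<1=\frac12h(1)$. Our proof uses no scaling inequality, so it establishes their theorem for such functions as well.

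### 5.2 Are the Expectation and Submodularity Needed?

The bound in [1] is printed without an outer expectation. Also, their Lemma 1 lists monotonicity, concavity and symmetry without repeating the model's assumption that $F$ is submodular. One example shows that neither the expectation nor submodularity can be left out.

Take one user type, one feature, $\mathbf v_1=1$, $n=5$ and $\gamma_k=\lambda^{k-1}$ with $\lambda=0.01$. In every round the five candidate documents have features $(\lambda,1,\lambda,\lambda,\lambda^{-3})$. Call this order $\mathbf y^\circ$, and use it to break ties. With probability $0.9$ the user clicks on positions 2 and 5, and otherwise on nothing. Consider

$$F_1(z)=\min\Big\{1,\sum_kz_k\Big\},\qquad F_2(z)=\min\Big\{F_1(z),\ \lambda+\lambda^{-5}\min_kz_k\Big\}.$$

Both functions are non-decreasing, concave and symmetric. They agree on complete rankings, and we can take $R=1$.

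The ranking $\mathbf y^\circ$ has utility $u<0.04$. After the two clicks, either pairing yields the optimal utility $1$. So whenever $\mathbf y^\circ$ is shown, (2) holds with $\alpha_1=0.9$, $\delta_1=1$ and slack $u$. On a run that always shows $\mathbf y^\circ$, the regret exceeds $0.96$, while the bound of [1] is at most $0.6+O(T^{-1/2})$.

For the submodular function $F_1$, such a run occurs whenever there are no clicks in the $T$ rounds, which has positive probability. So the bound cannot hold for every run. For $F_2$, all non-empty incomplete rankings have feature value $\lambda$, so every run is of this kind. Without submodularity, the bound therefore fails even in expectation.

### 5.3 When Is the Bound Informative?

The regret never exceeds $R\|\mathbf w_*\|$, and $N\ge2$ forces $\eta\le\frac12$. With several user types, the second term of the bound, here and in [1], is thus already at least $R\|\mathbf w_*\|$. The content of the theorem lies in the case $N=1$ and in the case of negative slack, where the feedback is better than $\alpha_i$ and $\delta_i$ demand. Our proof covers both, since it places no restriction on $N$ or on the signs of the slacks.

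## 6 Conclusions

We proved the regret bound for SoPer-R from a telescoping sum, the perceptron recursion and the Cauchy–Schwarz inequality. The proof needs no approximation theorem for the greedy algorithm, no smoothness constant for the discounts, and no condition linking $\delta_i$ to the user distribution. Lemma 1 is specific to adjacent swaps, so we make no claim about the separate bound in [1] for the set-based algorithm SoPer-S.
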